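# SINE AND COSINE SERIES REGRESSION ESTIMATORS ON MULTIDIMENSIONAL DOMAINS, WITH A BILLIARD FORMULA FOR THE INTERIOR ERROR

Claude

*Autonomous unpublished manuscript*

## Abstract

A regression function $\mu$ on a bounded Lipschitz domain in $\mathbb R^d$ is observed with uncorrelated errors at regularly distributed design points. It is estimated by a Dirichlet or Neumann eigenfunction series cut off at frequency $\lambda$. For $d=1$ these are the sine and cosine estimators of Eubank, Hart and Speckman. We find the leading variance and bias terms of the integrated mean squared error in every dimension. We assume that $\mu$ has one (Dirichlet) or two (Neumann) square integrable derivatives, that $\lambda^d/n\to0$, and that quadrature error is negligible.

Away from the boundary, the squared bias is an explicit integral along the billiard trajectories that leave the boundary at right angles. This is proved for $\lambda$ outside a set of density zero, provided almost every such trajectory reflects regularly for all time. The proviso holds for polygons, convex polytopes and smooth convex domains of positive curvature. The exceptional set cannot be removed in general. As an application, we find the leading bias of a regression coefficient estimator in a partially linear model with $d\le3$.

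*Keywords:* Nonparametric regression; Eigenfunction expansions; Boundary bias; Billiards

## 1. Introduction

Eubank, Hart and Speckman (1987), hereafter EHS, determined the asymptotic risk of trigonometric regression estimators on an interval, building on the density estimation results of Hall (1981, 1983). Their formulas show that the bias is governed by the behavior of the regression function at the endpoints.

Later work has taken other directions. Eubank and Speckman (1990) reduce the boundary bias by adding polynomial terms. Hansen (2015) approximates the risk of general series estimators in terms of their approximation error. In several dimensions, Adcock (2010) gives orders of approximation for Neumann series on cubes, and Green, Balakrishnan and Tibshirani (2023) give rates for Laplacian eigenvector regression, with boundary conditions imposed on smoother functions. To our knowledge, the exact risk formulas of EHS have had no counterpart on general domains. This paper supplies one.

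Let $\Omega\subset\mathbb R^d$ be a bounded connected Lipschitz domain, and suppose that

$$Y_i=\mu(x_i)+\epsilon_i,\qquad i=1,\dots,n. \tag{1.1}$$

The $x_i\in\overline\Omega$ are fixed, and the errors are uncorrelated with mean zero and variance $\sigma^2$. For a weight $\chi\ge0$ put

$$R_\chi(\hat\mu)=\int_\Omega\chi(x)\,E(\hat\mu(x)-\mu(x))^2\,dx. \tag{1.2}$$

The choice $\chi=1$ gives the integrated mean squared error (IMSE), written $R$. A weight with compact support in $\Omega$ gives a partial IMSE, or PIMSE.

Section 2 gives both risks for Dirichlet and Neumann series. Since the eigenfunctions are not known explicitly, the Fourier coefficient calculations of EHS are unavailable. For smooth $\Omega$ and $\mu$, the IMSE bias constant can be deduced by a Tauberian argument from heat content expansions (van den Berg, Desjardins and Gilkey 1993; van den Berg and Gilkey 1994). It is also akin to the sum formula of Zelditch (1992). We obtain it on all Lipschitz domains by a variational argument.

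The main new result is the PIMSE formula. Its proof uses the wave equation approach to Fourier inversion (see Pinsky and Taylor 1997). The closest results we know are those of Bony (2009) and Royer (2010), who express the limiting energy of a Helmholtz solution as an integral along rays issuing from the source. They assume that almost no ray returns normally to the source, and Bony shows that otherwise the limit need not exist. Such returns also produce oscillating terms in sum formulas (Wyman and Xi 2023). In our problem the interference from returning rays cancels, except at rare values of $\lambda$. A single formula therefore covers intervals, balls, polygons and ellipsoids.

Section 3 verifies the geometric hypotheses for several classes of domains and shows that exceptional values of $\lambda$ do occur. Section 4 treats a partially linear model. The proofs are collected in Section 5.

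## 2. Sine and Cosine Series Estimators on a Domain

Let $A=-\Delta$ on $\Omega$, with Dirichlet conditions (the sine case, $k=1$) or Neumann conditions (the cosine case, $k=2$). Let $\phi_j$ be a real orthonormal basis with $A\phi_j=\lambda_j^2\phi_j$ and $\lambda_j\ge0$. Let $\Pi_\lambda$ be the projection onto the span of the $\phi_j$ with $\lambda_j\le\lambda$. Write $\nu$ for the outer normal, $dS$ for surface measure, and $\kappa_d$ for the volume of the unit ball divided by $(2\pi)^d$.

We assume that $\mu$ lies in the Sobolev space $H^k(\Omega)$. Its *boundary datum* is

$$g=\mu|_{\partial\Omega}\quad(k=1),\qquad g=\partial_\nu\mu\quad(k=2).$$

Given quadrature functions $w_i=w_{ni}$ on $\Omega$, the estimator is

$$\hat\mu_\lambda=\sum_{\lambda_j\le\lambda}\Big(\sum_{i=1}^nY_i\int_\Omega w_i\phi_j\Big)\phi_j. \tag{2.1}$$

A positive design density $p$ enters through the following condition.

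**(D)** For a fixed $C$, each $w_i$ vanishes outside the ball of radius $Cn^{-1/d}$ about $x_i$, and $\sum_i|w_i|\le C$. Moreover, $W_n=n\sum_i(\int w_i)w_i$ converges in measure to $1/p$.

For example, $w_i$ may be the indicator of a cell about $x_i$ with volume close to $1/(np(x_i))$. On $(0,\pi)$ this includes the designs and the sine and cosine estimators of EHS. Their third, periodic, estimator has no analogue on a general domain and is not considered here. The quadrature error is

$$D_n=\Big\|\mu-\sum_i\mu(x_i)w_i\Big\|_{L^2(\Omega)}.$$

**Theorem 1.** *Assume (D) and $\mu\in H^k(\Omega)$. Let $n,\lambda\to\infty$ with $\lambda^d/n\to0$ and $D_n^2=o(\lambda^d/n+\lambda^{1-2k})$. Then*

$$R(\hat\mu_\lambda)=\frac{\sigma^2\kappa_d\lambda^d}{n}\int_\Omega\frac1p+\frac{2\lambda^{1-2k}}{(2k-1)\pi}\int_{\partial\Omega}g^2\,dS+o(\lambda^d/n+\lambda^{1-2k}). \tag{2.2}$$

Balancing the two terms gives the rates $n^{-1/(d+1)}$ for sines and $n^{-3/(d+3)}$ for cosines. For $d=1$ we recover (2.7) and (2.8) of EHS, with $\lambda^2=O(n)$ relaxed to $\lambda=o(n)$. When $d=1$ and $k=2$, the proof also works under their hypothesis $\mu''\in L^1$.

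The condition on $D_n$ is mild, because $\lambda^d/n+\lambda^{-m}\ge n^{-m/(m+d)}$. If $\sum w_i=1$ and $\mu$ is Lipschitz, then $D_n=O(n^{-1/d})$. This suffices for Theorems 1 and 2 whenever $k=1$ or $d\le3$. If also $\sum x_iw_i(x)=x$ and $\mu$ extends to a $C^2$ function on $\mathbb R^d$, then $D_n=O(n^{-2/d})$, which always suffices.

To describe the PIMSE, let $\Sigma$ be the set of boundary points near which $\partial\Omega$ is $C^\infty$. For $y\in\Sigma$, let $X(y,t)$ be the position at time $t$ of a particle that leaves $y$ with velocity $-\nu(y)$ and is reflected specularly at the boundary. The ray is continued as long as it meets the boundary only in $\Sigma$, transversally, and finitely often in bounded time. We consider two conditions.

**(R)** $\Sigma$ has full surface measure, and for almost every $y$ the ray is defined for all $t>0$.

**(N)** For almost every $y$, the ray does not meet the boundary perpendicularly at any $t>0$.

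Let $\chi\ge0$ be bounded and Borel, with compact support in $\Omega$. Assume that it is continuous at $X(y,t)$ for almost every $(y,t)$. Define

$$B_\chi=\frac2{\pi^2}\int_{\partial\Omega}g(y)^2\int_0^\infty\frac{\chi(X(y,t))}{t^2}\,dt\,dS(y). \tag{2.3}$$

**Theorem 2.** *Assume (D), (R) and $\mu\in H^k(\Omega)$, and let $\chi$ be as above. There is a set $\mathcal E\subset[1,\infty)$, depending only on $\Omega,k,\mu$ and $\chi$, such that*

$$R_\chi(\hat\mu_\lambda)=\frac{\sigma^2\kappa_d\lambda^d}{n}\int_\Omega\frac\chi p+B_\chi\lambda^{-2k}+o(\lambda^d/n+\lambda^{-2k}) \tag{2.4}$$

*whenever $n,\lambda\to\infty$ with $\lambda\notin\mathcal E$, $\lambda^d/n\to0$ and $D_n^2=o(\lambda^d/n+\lambda^{-2k})$. The set can be chosen as follows.*

(i) *In all cases, $|\mathcal E\cap[1,\Lambda]|=o(\Lambda)$.*

(ii) *If $k=1$, or if $k=2$ and $g\in C_c^\infty(\Sigma)$, then $|\mathcal E\cap[\Lambda,\Lambda+1]|\to0$.*

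(iii) *If the hypothesis of (ii) holds, and either (N) holds or $d=1$, then $\mathcal E$ is empty.*

The hypothesis of (ii) is automatic when $d=1$, and also when $\partial\Omega$ is smooth and $\mu\in C^\infty(\overline\Omega)$.

Thus each boundary point sends bias along its normal ray, through all reflections, with intensity falling as the inverse square of the distance traveled. On $(0,\pi)$ the ray from $0$ visits $x$ at the times $|x+2\pi m|$, $m\in\mathbb Z$, and

$$2\sum_m(x+2\pi m)^{-2}=(1-\cos x)^{-1}.$$

This yields (2.11) and (2.12) of EHS and explains the kernel appearing there. In general, balancing (2.4) gives the interior rates $n^{-2/(d+2)}$ for sines and $n^{-4/(d+4)}$ for cosines. The latter is the rate of a second order kernel estimator.

## 3. Convex Domains and Polygons

The next result gives classes of domains to which Theorem 2 applies.

**Theorem 3.** *Let $d\ge2$.*

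(i) *Condition (R) holds for Lipschitz plane polygons, for convex polytopes, and for smooth convex domains with positive principal curvatures.*

(ii) *A convex domain with real analytic boundary and positive principal curvatures satisfies (N) if and only if it does not have constant width.*

For instance, if $\mu$ is smooth on a closed ellipsoid other than a ball, then (2.4) holds with no exceptional set.

The exceptional set cannot be omitted in general. On the square $(0,\pi)^2$ take $k=1$ and

$$\mu(x,z)=(1-x/\pi)(\sin z+\sin2z).$$

By summation by parts, the sine series of $1-x/\pi$ has remainder

$$\frac2\pi\sum_{j>N}\frac{\sin jx}{j}=\frac{\cos(N+\frac12)x}{\pi N\sin(x/2)}+O(N^{-2}),$$

locally uniformly in $(0,\pi)$. At $\lambda=(N^2+1)^{1/2}$, the projection keeps $N$ of the terms containing $\sin z$ and $N-1$ of those containing $\sin2z$. Along this sequence the Riemann–Lebesgue lemma gives

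$$\lambda^2\int\chi(\mu-\Pi_\lambda\mu)^2\longrightarrow B_\chi-\frac2{\pi^2}\int\chi(x,z)\sin z\sin2z\,dx\,dz.$$

The limit differs from $B_\chi$ for any nonzero continuous weight supported in $z<\pi/2$.

## 4. An Application to Partially Linear Models with a Spatial Covariate

EHS showed that, on an interval, cosine smoothing at the IMSE-optimal level leaves a negligible bias in the estimate of a linear coefficient. The constant in Theorem 1 lets us see how this depends on dimension. Suppose that

$$Y_i=\beta U_i+f_1(x_i)+\epsilon_i,\qquad U_i=f_2(x_i)+\eta_i.$$

Here $(\epsilon_i)$ and $(\eta_i)$ are independent i.i.d. sequences with mean zero and variances $\sigma^2$ and $\theta^2>0$. Assume that $\Omega$ is partitioned into $n$ cells of equal volume and diameter $O(n^{-1/d})$, the $i$th containing $x_i$. Let $\bar Y$ and $\bar U$ be the corresponding step functions.

With $\Pi_\lambda$ the Neumann projection, define

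$$\hat\beta=\frac{\langle(I-\Pi_\lambda)\bar U,(I-\Pi_\lambda)\bar Y\rangle}{\|(I-\Pi_\lambda)\bar U\|^2}.$$

This is the residual regression of EHS, with integrals in place of sums over the design.

**Theorem 4.** *Let $d\le3$, and let $f_1,f_2\in H^2(\Omega)$ be Lipschitz. If $n,\lambda\to\infty$ and $\lambda^d/n\to0$, then*

$$\hat\beta-\beta=\frac1{n\theta^2}\sum_{i=1}^n\eta_i\epsilon_i+\frac{b_0}{\lambda^3}+o_p(n^{-1/2}+\lambda^{-3}),\qquad b_0=\frac{2\int_{\partial\Omega}\partial_\nu f_1\,\partial_\nu f_2\,dS}{3\pi\theta^2|\Omega|}.$$

Take $\lambda=cn^{1/(d+3)}$, as Theorem 1 suggests. Then $\sqrt n(\hat\beta-\beta)$ is asymptotically $N(0,\sigma^2/\theta^2)$ for $d\le2$, and $N(b_0/c^3,\sigma^2/\theta^2)$ for $d=3$. So this estimator needs no undersmoothing in the plane. In three dimensions it needs undersmoothing or a bias correction unless $b_0=0$.

## 5. Proofs of Theorems

Unmarked norms and inner products are those of $L^2$ on the relevant space. We write $\hat b(\omega)=\int b(t)e^{-i\omega t}dt$ and $\rho(x)=\operatorname{dist}(x,\partial\Omega)$. We use four known facts, the first three of which concern bounded Lipschitz domains.

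**(F1)** The rank of $\Pi_\lambda$ is asymptotic to $\kappa_d|\Omega|\lambda^d$ (Netrusov and Safarov 2005). Also $\lambda^{-d}\sum_{\lambda_j\le\lambda}\phi_j(x)^2\to\kappa_d$ for each $x\in\Omega$ (Hörmander 1968). By Scheffé's lemma the latter convergence holds in $L^1(\Omega)$.

**(F2)** $|\{x\in\Omega:\rho(x)<u\}|\sim uS(\partial\Omega)$ as $u\downarrow0$ (Ambrosio, Colesanti and Villa 2008).

**(F3)** If $u\in H_0^1(\Omega)$ is real and $\Delta u\in L^2$, then $\partial_\nu u\in L^2(\partial\Omega)$. For smooth vector fields $Z$, Rellich's identity holds (see Nečas 1967, Chapter 5):

$$\int_{\partial\Omega}(Z\cdot\nu)(\partial_\nu u)^2=\int_\Omega\{2\Delta u\,Z\cdot\nabla u+2\nabla u\cdot DZ\,\nabla u-|\nabla u|^2\operatorname{div}Z\}.$$

**(F4)** If $a_j\ge0$ and $\sum_j sa_j/(s^2+\lambda_j^2)\to c>0$ as $s\to\infty$, then $\sum_{\lambda_j\le\lambda}a_j\sim2c\lambda/\pi$. This is the Tauberian theorem for Stieltjes transforms (Bingham, Goldie and Teugels 1987, Section 1.7).

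Theorem 1 rests on two lemmas.

**Lemma 1.** *Assume (D), $\lambda\to\infty$ and $\lambda^d/n\to0$. For bounded measurable $\chi$,*

$$\int\chi\operatorname{var}\hat\mu_\lambda=\sigma^2n^{-1}\lambda^d\Big\{\kappa_d\int\chi/p+o(1)\Big\}.$$

*Proof.* Write $\Pi=\Pi_\lambda$, and let $G$ be the operator with kernel $n\sum_iw_i(x)w_i(z)$. The left side is $\sigma^2n^{-1}\operatorname{tr}(\Pi\chi\Pi G\Pi)$. The kernel is $O(n)$, vanishes for $|x-z|>Cn^{-1/d}$, and has row integrals $W_n(x)$, which are uniformly bounded. Extending $u\in H^1(\Omega)$ to $H^1(\mathbb R^d)$, we get

$$\|(G-W_n)u\|\le Cn\int_{|z|\le Cn^{-1/d}}\|u(\cdot+z)-u\|\,dz\le Cn^{-1/d}\|u\|_{H^1}.$$

Hence $\|(G-W_n)\Pi\|\to0$, and replacing $G$ by $W_n$ changes the trace by $o(\lambda^d)$.

By (F1) and (D), $\lambda^{-d}\operatorname{tr}(\Pi\chi W_n\Pi)\to\kappa_d\int\chi/p$. It therefore remains to prove the Hilbert–Schmidt bound $\|(I-\Pi)\chi\Pi\|_{HS}^2=o(\lambda^d)$. For bounded $\chi'$ we have $\lambda^{-d}\|(\chi-\chi')\Pi\|_{HS}^2\to\kappa_d\|\chi-\chi'\|^2$, so we may assume $\chi\in C_c^\infty(\Omega)$. If $\lambda_j\le(1-\varepsilon)\lambda$, then

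$$\|(I-\Pi)\chi\phi_j\|\le\frac{\|(A-\lambda_j^2)(\chi\phi_j)\|}{\varepsilon\lambda^2}\le\frac C{\varepsilon\lambda}.$$

The remaining indices number at most $(C\varepsilon+o(1))\lambda^d$. Let $\varepsilon\downarrow0$. ∎

Put $e_j=-\lambda_j^{-1}\partial_\nu\phi_j$ if $k=1$, and $e_j=\phi_j|_{\partial\Omega}$ if $k=2$. For any $g\in L^2(\partial\Omega)$ let $\gamma_j(g)=\int ge_j\,dS$. If $g$ is the boundary datum of $\mu$, Green's formula gives

$$\lambda_j^k\langle\mu,\phi_j\rangle=\gamma_j(g)+c_j,\qquad\sum_jc_j^2<\infty. \tag{5.1}$$

Here $c_j=\langle\nabla\mu,\nabla\phi_j/\lambda_j\rangle$ for $k=1$ and $c_j=-\langle\Delta\mu,\phi_j\rangle$ for $k=2$. Summability follows from Bessel's inequality.

**Lemma 2.** *For real $g\in L^2(\partial\Omega)$,*

$$\sum_{\lambda_j\le\lambda}\gamma_j(g)^2\le C\lambda\|g\|^2\quad(\lambda\ge1), \tag{5.2}$$

$$\sum_{\lambda_j\le\lambda}\gamma_j(g)^2=\frac2\pi\lambda\|g\|^2+o(\lambda). \tag{5.3}$$

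*If $k=1$, then also*

$$\sum_{\lambda\le\lambda_j\le\lambda+1}\gamma_j(g)^2\le C\|g\|^2\quad(\lambda\ge0). \tag{5.4}$$

*Proof.* A partition of unity gives a smooth field $Z$ with $Z\cdot\nu\ge1$ almost everywhere.

The bound (5.4) is a known use of (F3); see Barnett and Hassell (2011). Let $u$ be a real combination of the $\phi_j$ with $\lambda_j\in[\lambda,\lambda+1]$. Then $\|\nabla u\|$ and $\|(\Delta+\lambda^2)u\|$ are at most $C(1+\lambda)\|u\|$, and $-2\int uZ\cdot\nabla u=\int u^2\operatorname{div}Z$. Thus (F3) gives $\|\partial_\nu u\|\le C(1+\lambda)\|u\|$. Duality yields (5.4), and hence (5.2) for $k=1$.

Let $N_s(v)=s^{-1}\|\nabla v\|^2+s\|v\|^2$. Integrating $\operatorname{div}(v^2Z)$ gives

$$\int_{\partial\Omega}v^2\le CN_s(v),\qquad s\ge1. \tag{5.5}$$

Taking $s=\lambda$ and using duality proves (5.2) for $k=2$.

By (5.2), it suffices to prove (5.3) when $g\ne0$ is the restriction of some $G\in C^\infty(\mathbb R^d)$. The measures $2se^{-2s\rho}1_\Omega\,dx$ are the total variations of the gradients of $(1-e^{-2s\rho})1_\Omega$. These functions tend to $1_\Omega$ in $L^1$, and by (F2) the total masses tend to $S(\partial\Omega)$. Lower semicontinuity of variation on open sets then shows that the measures converge weakly to $dS$. In particular,

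$$N_s(Ge^{-s\rho})\to\|g\|^2. \tag{5.6}$$

For any smooth field $Z$ and $v\in H^1(\Omega)$,

$$\int_{\partial\Omega}(Z\cdot\nu)v=\int_\Omega e^{-s\rho}\{Z\cdot\nabla v+(\operatorname{div}Z-sZ\cdot\nabla\rho)v\}.$$

By Cauchy–Schwarz and the weak convergence, the absolute value is at most $(\|Z\|_{L^2(\partial\Omega)}+o(1))N_s(v)^{1/2}$. Approximate $g\nu$ by $Z$ in $L^2(\partial\Omega)$ and use (5.5). This gives, uniformly in $v$,

$$\Big(\int_{\partial\Omega}gv\Big)^2\le(\|g\|^2+o(1))N_s(v). \tag{5.7}$$

Set $F(s)=\sum_js\gamma_j(g)^2/(s^2+\lambda_j^2)$. For $k=2$, expansion in eigenfunctions gives

$$F(s)=\sup_{v\ne0}\Big(\int_{\partial\Omega}gv\Big)^2\Big/N_s(v).$$

For $k=1$, let $G_0$ be the harmonic extension of $g$, so that $\lambda_j\langle G_0,\phi_j\rangle=\gamma_j(g)$. Minimizing coefficient by coefficient gives

$$\min_{v\in G_0+H_0^1}N_s(v)=F(s)+s^{-1}\|\nabla G_0\|^2.$$

In both cases (5.6) and (5.7) show that $F(s)\to\|g\|^2$. Apply (F4). ∎

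**Proof of Theorem 1.** By (5.1) and (5.3),

$$\sum_{\lambda_j\le\lambda}\lambda_j^{2k}\langle\mu,\phi_j\rangle^2=2\lambda\|g\|^2/\pi+o(\lambda).$$

This step needs only $\sum_{\lambda_j\le\lambda}c_j^2=o(\lambda)$. When $d=1$, $k=2$ and $\mu''\in L^1$, that bound follows from the Riemann–Lebesgue lemma. Partial summation now gives

$$\|\mu-\Pi_\lambda\mu\|^2=\Big\{\frac{2\|g\|^2}{(2k-1)\pi}+o(1)\Big\}\lambda^{1-2k}. \tag{5.8}$$

Since $\|E\hat\mu_\lambda-\Pi_\lambda\mu\|\le D_n$, the result follows from (5.8) and Lemma 1. ∎

Theorem 2 needs three more lemmas. The first isolates the part of the bias that comes from the boundary.

Fix $0<\rho_0<\operatorname{dist}(\operatorname{supp}\chi,\partial\Omega)$. Choose an even $\psi\in C_c^\infty(-\rho_0,\rho_0)$ with $0\le\psi\le1$ and $\psi=1$ near zero. Put

$$\Psi(\omega)=\frac12+\int\psi(t)\frac{\sin\omega t}{2\pi t}\,dt,\qquad\Theta=1_{(0,\infty)}-\Psi,\qquad S_\lambda g=\sum_j\Theta(\lambda_j-\lambda)\gamma_j(g)\phi_j.$$

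Since $\Psi'=\hat\psi/2\pi$ is an even Schwartz function with integral one, $\Theta$ is bounded and rapidly decreasing. From (5.2) and (5.4), for $\lambda,\Lambda\ge1$,

$$\sum_j(1+|\lambda_j-\lambda|)^{-4}\gamma_j(g)^2\le C\lambda\|g\|^2, \tag{5.9}$$

$$\frac1\Lambda\int_1^\Lambda\|S_\lambda g\|^2d\lambda\le C\|g\|^2,\qquad\text{and, if }k=1,\quad\|S_\lambda g\|\le C\|g\|. \tag{5.10}$$

**Lemma 3.** *If $\mu\in H^k(\Omega)$ has boundary datum $g$, then $\lambda^k(\mu-\Pi_\lambda\mu)-S_\lambda g\to0$ in $L^2(\operatorname{supp}\chi)$.*

*Proof.* With $L=A^{1/2}$ we have $I-\Pi_\lambda=\Psi(L-\lambda)+\Theta(L-\lambda)$. The operator $\Psi(-L-\lambda)$ has norm $O(\lambda^{-N})$ for every $N$, and

$$\Psi(L-\lambda)+\Psi(-L-\lambda)=I-\int\psi(t)\frac{\sin\lambda t}{\pi t}\cos(tL)\,dt.$$

Take $\zeta\in C_c^\infty(\Omega)$ equal to one within distance $\rho_0$ of $\operatorname{supp}\chi$. By finite propagation speed, this operator applied to $\mu$ agrees on $\operatorname{supp}\chi$ with the corresponding Fourier multiplier on $\mathbb R^d$ applied to $\zeta\mu$. The multiplier is bounded, and it is $O(\lambda^{-N})$ for $|\xi|\le\lambda/2$. As $\zeta\mu\in H^k(\mathbb R^d)$, the result has norm $o(\lambda^{-k})$.

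In both $\lambda^k\Theta(L-\lambda)\mu$ and $S_\lambda g$, the terms with $\lambda_j\le\lambda/2$ are negligible. For the other terms use (5.1). The $c_j$ contribute $o(1)$. Replacing $(\lambda/\lambda_j)^k$ by one costs $O(\lambda^{-1/2})$, by (5.9). ∎

We next recall some semiclassical calculus (Zworski 2012, Chapters 4 and 8). Extend functions by zero outside $\Omega$. For $q\in C_c^\infty(\Omega\times\mathbb R^d)$ let

$$\operatorname{Op}(q)v(x)=(\lambda/2\pi)^d\int q(x,\xi)e^{i\lambda x\cdot\xi}\hat v(\lambda\xi)\,d\xi.$$

A bounded family $v_\lambda\in L^2(\Omega)$ is *localized* in a compact set $K\subset\Omega\times\mathbb R^d$ if $\|v_\lambda-\operatorname{Op}(q)v_\lambda\|=O(\lambda^{-N})$ for all $N$ and all $q$ equal to one near $K$. The following properties are standard.

- For $\alpha\in C_c^\infty(\Omega)$ and smooth real $\varphi$, the family $\alpha e^{i\lambda\varphi}$ is localized in $\{(x,\nabla\varphi(x)):x\in\operatorname{supp}\alpha\}$. The bounds are uniform over compact smooth families of $\alpha,\varphi$.
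- Multiplication by a bounded smooth function preserves localization in $K$. Applying $\operatorname{Op}(q)$ gives localization in $K\cap\operatorname{supp}q$.
- Families localized in disjoint sets have inner products tending to zero.

Let $H=(A-\lambda^2)/(2\lambda)$, with eigenvalues $h_j=(\lambda_j^2-\lambda^2)/(2\lambda)$. Let $\mathcal F_t$ be the billiard flow on position and velocity pairs $(x,\xi)$. The next lemma is classical geometric optics (compare Zelditch and Zworski 1996). We give the argument for both boundary conditions.

**Lemma 4.** *Let $v_\lambda$ be localized in $K$. Suppose that, between times $0$ and $t$, each trajectory from $K$ meets the boundary finitely often, transversally and in $\Sigma$, and that it lies in $\Omega$ at time $t$. Then $e^{-itH}v_\lambda$ is localized in $\mathcal F_t(K)$.*

*Proof.* By complex conjugation we may take $t>0$. By a partition of unity and the group property, we may assume that $K$ is small, and that the time interval either has no reflection or is a short interval containing one.

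Take $q=1$ near $K$, with slightly larger support. Up to a negligible error, $v_\lambda$ is a superposition of the functions $q(x,\xi)e^{i\lambda x\cdot\xi}$, with total weight bounded by a power of $\lambda$. It suffices to treat these functions, uniformly in $\xi$.

Suppose that $|\nabla\varphi|=|\xi|$. Then

$$e^{i\lambda\{\varphi(x)-t(|\xi|^2-1)/2\}}\sum_{m=0}^N\lambda^{-m}\alpha_m(t,x)$$

solves $i\partial_tu+(\Delta+\lambda^2)u/(2\lambda)=O(\lambda^{-N-1})$, provided that

$$(\partial_t+\nabla\varphi\cdot\nabla+\tfrac12\Delta\varphi)\alpha_m=\tfrac i2\Delta\alpha_{m-1},\qquad\alpha_{-1}=0. \tag{5.11}$$

For the incident wave take $\varphi=x\cdot\xi$, with initial amplitudes $\alpha_0=q(\cdot,\xi)$ and $\alpha_m=0$ for $m\ge1$.

If there is a reflection, add a second wave. Its phase $\tilde\varphi$ satisfies $\tilde\varphi=x\cdot\xi$ and $\partial_\nu\tilde\varphi=-\xi\cdot\nu$ on the boundary. By transversality, such a solution of $|\nabla\tilde\varphi|=|\xi|$ exists near the reflection point. Its amplitudes $\tilde\alpha_m$ vanish initially and solve (5.11) along the reflected rays, with boundary values determined by

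$$\tilde\alpha_m=-\alpha_m\quad(k=1),\qquad i(\xi\cdot\nu)(\tilde\alpha_m-\alpha_m)=\partial_\nu(\alpha_{m-1}+\tilde\alpha_{m-1})\quad(k=2).$$

The Dirichlet condition then holds exactly. The Neumann condition has a smooth residual of order $\lambda^{-N}$. Subtracting an extension of it adds an error $O(\lambda^{2-N})$ to the equation.

Duhamel's formula and unitarity show that the constructed wave differs from the true solution by $O(\lambda^{2-N})$. At the final time only one of the two waves is present in $\Omega$, and it is localized in $\mathcal F_t(\operatorname{supp}q)$. Since $N$ is arbitrary and $\operatorname{supp}q$ can be shrunk to $K$, the lemma follows. ∎

From now on assume (R). Extend the rays by $X(y,-t)=X(y,t)$. Fix a relatively open $\Sigma_0$ with compact closure in $\Sigma$. Choose $\delta\in(0,1)$ so that $x=y-r\nu(y)$, for $y\in\Sigma_0$ and $0\le r<2\delta$, are coordinates on a collar in $\overline\Omega$. Write $dx=J\,dS\,dr$ there. Then $J(y,0)=1$ and $\Delta r=\partial_rJ/J$.

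Let $\mathcal O$ be the set of $(y,t)\in\Sigma_0\times\mathbb R$ for which $X(y,t)$ is defined and lies in $\Omega$. It is open and has full measure, and $\Gamma=(X,\partial_tX)$ is continuous on it. Let $\mathcal R_y$ be the set of times at which the ray from $y$ meets the boundary perpendicularly. A trajectory is determined by one position and velocity, so

$$\Gamma(y,t)=\Gamma(y',t')\quad\Longrightarrow\quad t-t'\in\mathcal R_y\ \text{ and }\ y'=X(y,t-t'). \tag{5.12}$$

The only point of $\mathcal R_y$ in $(-2\delta,2\delta)$ is zero. Also, $X(y,\cdot)$ is even about each point of $\mathcal R_y$. For a ray defined for all time, $\mathcal R_y$ is therefore $\{0\}$ or $\ell\mathbb Z$ with $\ell\ge2\delta$.

For an amplitude $a\in\mathcal D=C_c^\infty(\Sigma_0\times\mathbb R)$, define

$$T_\lambda a=\frac12\sum_j(i\lambda_j/\lambda)^{2-k}\,\gamma_j(\hat a(\cdot,h_j))\,\phi_j.$$

The Fourier transform is taken in $t$, and the power is read as one when $k=2$.

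**Lemma 5.** *If $a\in\mathcal D$ is supported in $|t|\le M$, then $\|T_\lambda a\|\le C_M\|a\|_{C^3}$ for $\lambda\ge1$. Every sequence $\lambda\to\infty$ has a subsequence along which*

$$Q(a,a')=\lim\langle T_\lambda a,T_\lambda a'\rangle$$

*exists for all $a,a'\in\mathcal D$. The form $Q$ is nonnegative and extends continuously to each $L^2(\Sigma_0\times[-M,M])$. Put $Q_s(a,a')=Q(e^{ist}a,e^{ist}a')$. Then the following hold.*

(a) *$Q_s$ is invariant under a common time translation of its arguments. It equals $\langle a,a'\rangle$ if both vanish outside one time interval of length less than $\delta$.*

(b) *$\int_0^1Q_s(a,a)\,ds\le C\|a\|^2$, where $C$ depends only on $\delta$.*

(c) *$Q_s(a,a')=0$ if $a$ and $a'$ are carried by measurable subsets of $\mathcal O$ with disjoint images under $\Gamma$.*

(d) *For $\chi\in C_c^\infty(\Omega)$ and $a,a'\in\mathcal D$, we have $\langle\chi T_\lambda a,T_\lambda a'\rangle\to Q((\chi\circ X)a,a')$ along the subsequence.*

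*Proof.* First let $a$ be supported in $0<t<\delta$. We show that

$$T_\lambda a=J^{-1/2}a(y,r)e^{i\lambda r}+O_{L^2}(\lambda^{-1}\|a\|_{C^3}). \tag{5.13}$$

For $-\delta\le t\le0$ put $\alpha=J^{-1/2}a(y,r-t)$. This solves (5.11) with $\varphi=r$ and $m=0$.

If $k=1$, let $u=\alpha e^{i\lambda r}$. Its boundary value is $a(y,-t)$. If $k=2$, let

$$u=\{\alpha+i\lambda^{-1}\zeta(r)\,\partial_r\alpha|_{r=0}\}e^{i\lambda r},$$

where $\zeta$ is a cutoff supported in $r<\delta$ and equal to one near zero. Then $\partial_\nu u=-i\lambda a(y,-t)$.

In both cases $u$ vanishes at $t=-\delta$ and equals the main term of (5.13) at $t=0$. Moreover,

$$i\partial_tu+(\Delta+\lambda^2)u/(2\lambda)=f,\qquad\|f\|\le C\lambda^{-1}\|a\|_{C^3}.$$

By Green's formula, $u_j=\langle u,\phi_j\rangle$ satisfies

$$\dot u_j=-ih_ju_j+\tfrac12(i\lambda_j/\lambda)^{2-k}\gamma_j(a(\cdot,-t))-i\langle f,\phi_j\rangle.$$

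Solving from $-\delta$ to $0$ gives (5.13).

The main term of (5.13) depends isometrically on $a$. Also, by definition,

$$T_\lambda[a(\cdot,\cdot-\tau)]=e^{-i\tau H}T_\lambda a. \tag{5.14}$$

A partition of unity in $t$ now gives the stated $C^3$ bound, as well as $\limsup\|T_\lambda a\|\le C_M\|a\|$. Separability and a diagonal argument give $Q$ and its extension. Part (a) follows from (5.13) and (5.14).

For (b), it suffices to take $a\in\mathcal D$. Use a nonnegative partition of unity, formed from translates of one function, to write $a=\sum a_m$ with time supports shorter than $\delta$. Then $\sum\|a_m\|^2\le\|a\|^2$. Choose a Schwartz function $P\ge1_{[0,1]}$ with $\hat P$ supported in $[-1,1]$. Coefficient by coefficient,

$$\int P(s)\langle T_\lambda(e^{ist}a_m),T_\lambda(e^{ist}a_{m'})\rangle\,ds=0$$

when the two time supports are more than one unit apart. Consequently

$$\int_0^1\|T_\lambda(e^{ist}a)\|^2ds\le C\sum_m\int P(s)\|T_\lambda(e^{ist}a_m)\|^2ds.$$

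The $C^3$ bound permits dominated convergence, and (a) then gives (b).

By (5.13), (5.14) and Lemma 4, if $a\in C_c^\infty(\mathcal O)$ then $T_\lambda a$ is within $o(1)$ of a family localized in $\Gamma(\operatorname{supp}a)$. This proves (c) for smooth amplitudes whose supports have disjoint images. For the general case, inner regularity reduces us to compact carrying sets. These have neighborhoods with disjoint images, inside which we approximate by smooth amplitudes.

For (d), we may suppose that $a$ is supported in a time interval shorter than $\delta$. By (5.12), $\Gamma$ is injective on that part of $\mathcal O$. Given $\varepsilon>0$, approximate $a$ in $L^2$, within $\varepsilon$, by a finite sum $\sum a_m$ supported in the same interval. Choose the $a_m\in C_c^\infty(\mathcal O)$ with disjoint supports, on each of which $\chi\circ X$ is within $\varepsilon$ of a constant $\chi_m$.

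By localization, the families $(\chi-\chi_m)T_\lambda a_m$ are asymptotically orthogonal, and their norms have upper limits at most $\varepsilon\|a_m\|$. Hence

$$\limsup\Big\|\chi T_\lambda\sum a_m-T_\lambda\sum\chi_ma_m\Big\|\le\varepsilon\Big\|\sum a_m\Big\|.$$

Letting $\varepsilon\downarrow0$ proves (d). ∎

**Proof of Theorem 2.** Put

$$\mathcal B(\lambda)=\lambda^{2k}\int\chi(\mu-\Pi_\lambda\mu)^2.$$

We shall prove

$$\frac1\Lambda\int_1^\Lambda|\mathcal B-B_\chi|\to0,\qquad\int_\Lambda^{\Lambda+1}|\mathcal B-B_\chi|\to0,\qquad\mathcal B(\lambda)\to B_\chi. \tag{5.15}$$

The first limit is claimed in general, the second under the hypothesis of (ii), and the third under that hypothesis together with (N).

*Step 1: Reductions.* The assumption on $\chi$ allows us to bracket it between nonnegative functions in $C_c^\infty(\Omega)$ whose values of (2.3) are arbitrarily close. So we may assume that $\chi$ is smooth. By Lemma 3, it suffices to prove (5.15) with $\int\chi|S_\lambda g|^2$ in place of $\mathcal B(\lambda)$.

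The quadratic form (2.3) is continuous in $g\in L^2(\partial\Omega)$, and $C_c^\infty(\Sigma)$ is dense in that space. In view of (5.10), it is enough to prove the second limit, and under (N) the third, for real $g\in C_c^\infty(\Sigma)$. Fix such a $g$ and choose $\Sigma_0\supset\operatorname{supp}g$. By passing to subsequences, we may use the form $Q$ of Lemma 5.

*Step 2: Truncation in time.* Take $\vartheta\in C_c^\infty(\mathbb R)$ with $|\hat\vartheta|\ge1$ on $[-2,2]$, and put $\vartheta_M(t)=M^{-1}\vartheta(t/M)$. For $M\ge1$ and $\lambda\ge2$,

$$\sum_{|\lambda_j-\lambda|\le1/M}\gamma_j(g)^2\le16\|T_\lambda(g\vartheta_M)\|^2. \tag{5.16}$$

With $M=1$, this shows that the sums of $\gamma_j(g)^2$ over unit frequency intervals are bounded. In particular, $\|S_\lambda g\|$ is bounded.

Define

$$b_M(t)=\frac{\psi(t/M)-\psi(t)}{\pi t}.$$

Then $b_M\in C_c^\infty(\mathbb R)$ and $\Theta(\omega)-\Theta(M\omega)=\frac i2\hat b_M(\omega)$. Let $S_\lambda^Mg$ be defined like $S_\lambda g$, with this function in place of $\Theta$. We have

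$$\|S_\lambda g-S_\lambda^Mg\|^2=\sum_j\Theta(M(\lambda_j-\lambda))^2\gamma_j(g)^2, \tag{5.17}$$

and the bound on unit intervals gives

$$\int_0^1\|S_{\lambda+s}g-S_{\lambda+s}^Mg\|^2ds\le C/M. \tag{5.18}$$

If $\omega=\lambda_j-\lambda$, then $h_j=\omega(1+\omega/2\lambda)$, and the factor in parentheses is at least $1/2$. The mean value theorem and (5.9) therefore give, for fixed $M$ and uniformly in $s\in[0,1]$,

$$S_{\lambda+s}^Mg=i^{k-1}T_\lambda(e^{ist}gb_M)+O_{L^2}(\lambda^{-1/2}).$$

By Lemma 5(d), boundedly in $s\in[0,1]$,

$$\int\chi|S_{\lambda+s}^Mg|^2\longrightarrow I_M(s):=Q_s((\chi\circ X)gb_M,\,gb_M). \tag{5.19}$$

*Step 3: Only perpendicular returns interfere.* Put

$$K_M(y,\tau)=\int\chi(X(y,t))\,b_M(t)\,b_M(t-\tau)\,dt,\qquad m_\varepsilon=(2\varepsilon)^{-1}1_{[-\varepsilon,\varepsilon]},$$

where $\varepsilon<\delta/2$. For fixed $M$, the function $K_M$ is Lipschitz and compactly supported in $\tau$, uniformly in $y$. Since $b_M*m_\varepsilon\to b_M$ in $L^2$, translation invariance gives, uniformly in $s$,

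$$I_M(s)=\lim_{\varepsilon\downarrow0}Q_s((\chi\circ X)gb_M,\,g(b_M*m_\varepsilon))=\lim_{\varepsilon\downarrow0}Q_s(gK_M,\,gm_\varepsilon).$$

Split $gK_M$ into three parts.

- The part where $\operatorname{dist}(\tau,\mathcal R_y)>\varepsilon$ contributes zero, by (5.12) and Lemma 5(c).
- The part where $|\tau|\le\varepsilon$ contributes $\langle gK_M,gm_\varepsilon\rangle$, by Lemma 5(a). This tends to $\int g^2K_M(y,0)\,dS$.
- Call the remaining part $a_\varepsilon$. By Cauchy–Schwarz and Lemma 5(b), its contribution has $L^1(0,1)$ norm in $s$ at most $C\|a_\varepsilon\|\|g\|(2\varepsilon)^{-1/2}$.

Letting $\varepsilon\downarrow0$, we obtain

$$\int_0^1\Big|I_M(s)-\int g^2K_M(y,0)\,dS\Big|ds\le C\|g\|\Big\{\int g^2\sum_{\tau\in\mathcal R_y\setminus\{0\}}K_M(y,\tau)^2\,dS\Big\}^{1/2}, \tag{5.20}$$

with $C$ independent of $M$.

*Step 4: The interference cancels.* Uniformly in $M$, we have $|b_M(t)|\le C/(1+|t|)$, and hence

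$$|K_M(y,\tau)|\le C\,\frac{\log(2+|\tau|)}{1+|\tau|}. \tag{5.21}$$

As $M\to\infty$, $b_M(t)\to1/(\pi t)$ for $|t|\ge\rho_0$. Also, $\chi(X(y,t))=0$ when $t$ is within $\rho_0$ of $\mathcal R_y$. It follows that $\int g^2K_M(y,0)\,dS\to B_\chi$. For $\tau\in\mathcal R_y\setminus\{0\}$ it follows that

$$K_M(y,\tau)\longrightarrow\frac1{\pi^2\tau}\int\chi(X(y,t))\Big(\frac1{t-\tau}-\frac1t\Big)dt=0.$$

To see that the integral vanishes, recall that $X(y,\cdot)$ is even about both $0$ and $\tau$. Over $[-N,N]$, the term with $1/t$ integrates to zero, and the term with $1/(t-\tau)$ integrates to $O(|\tau|/N)$.

The points of $\mathcal R_y$ are at least $2\delta$ apart. So (5.21) and dominated convergence show that the right side of (5.20) tends to zero. Thus $I_M\to B_\chi$ in $L^1(0,1)$. Together with (5.18) and (5.19), this proves the second limit in (5.15).

*Step 5: Condition (N).* By (5.12), $\Gamma$ is now injective on a set of full measure. Cut the time axis into disjoint intervals shorter than $\delta$. Parts (a) and (c) of Lemma 5 give $Q(a,a')=\langle a,a'\rangle$, whatever the subsequence. Hence

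$$I_M(0)=\int g^2K_M(y,0)\,dS\to B_\chi.$$

Moreover, the right side of (5.16) tends to $16\|g\|^2\|\vartheta\|^2/M$ as $\lambda\to\infty$. For large $\lambda$, every interval of length $2/M$ in $[\lambda/2,\infty)$ therefore carries $\gamma_j(g)^2$-mass at most $C/M$. The terms of (5.17) with $\lambda_j<\lambda/2$ are negligible. So (5.17) has upper limit at most $C/M$. Using (5.19) at $s=0$ and letting $M\to\infty$ proves the third limit in (5.15).

*Step 6: Conclusion.* If $d=1$, the $\lambda_j$ are equally spaced and $\lambda^{-2k}\mathcal B(\lambda)$ is constant on each $[\lambda_j,\lambda_{j+1})$. The second limit in (5.15) then implies the third. Thus $\mathcal E$ may be taken empty in case (iii).

Otherwise let

$$\mathcal E=\{\lambda\ge1:|\mathcal B(\lambda)-B_\chi|>\varepsilon(\lambda)\},$$

where $\varepsilon(\lambda)$ decreases to zero sufficiently slowly. Markov's inequality and (5.15) give (i) and (ii). Outside $\mathcal E$ we have $\mathcal B(\lambda)\to B_\chi$. Now (2.4) follows from Lemma 1 and $\|E\hat\mu_\lambda-\Pi_\lambda\mu\|\le D_n$. ∎

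**Proof of Theorem 3.** For a polygon or polytope, fix a starting face and a finite sequence of reflecting faces. After unfolding, the normal rays are parallel lines. Those that meet a face of dimension at most $d-2$ start from a null set, and there are only countably many sequences.

If reflections accumulated in finite time, the ray would converge to a point and reflect infinitely often in the tangent cone there. But a trajectory in a convex polyhedral cone has finitely many reflections (Sinai 1978), and one in a reflex plane sector has at most one. This proves (R) in these cases.

Now let $\Omega$ be smooth and convex with positive curvatures. Let $v_m$ be the absolute normal velocity at the $m$th reflection, and let $l_m$ be the length of the next chord. The domain lies in a ball of fixed radius tangent at any prescribed boundary point. Hence $l_m\le C\min(v_m,v_{m+1})$, and every reflection is transversal.

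Take a smooth defining function with unit gradient on $\partial\Omega$, and restrict it to the chord. It vanishes at both ends, where its derivatives are $-v_m$ and $v_{m+1}$. Taylor's formula and the trapezoidal rule give

$$v_m\le Cl_m,\qquad|v_{m+1}-v_m|\le Cl_m^2\le C'l_mv_m.$$

If $\sum l_m<\infty$, the second inequality keeps $v_m$ away from zero, contradicting the first. This completes (i).

For (ii), let $y(u)$ be the boundary point with outer normal $u$. The width in direction $u$ is $u\cdot(y(u)-y(-u))$. Its gradient on the sphere is the component of $y(u)-y(-u)$ orthogonal to $u$. So the critical directions are exactly those for which this chord is perpendicular to the boundary at both ends. If the width is constant, every normal ray returns perpendicularly, and (N) fails.

Conversely, suppose that (N) fails. Then, for some $m$, the $m$th reflection is perpendicular for a set of $y$ of positive measure. The reflection point and direction are analytic in $y$, and $\partial\Omega$ is connected. So this reflection is perpendicular for every $y$.

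The length traveled up to that reflection has zero derivative in $y$: the intermediate terms cancel by the law of reflection, and the two end terms vanish by perpendicularity. The length is therefore constant. Evaluating it on the chords of largest and smallest width shows that these widths are equal. ∎

**Proof of Theorem 4.** Write $P=I-\Pi_\lambda$, and use bars for step functions. Then

$$\hat\beta-\beta=\langle P(\bar f_2+\bar\eta),\bar f_1+\bar\epsilon\rangle/\|P\bar U\|^2.$$

The cell indicators are orthogonal, each with squared norm $|\Omega|/n$, and $\Pi_\lambda$ has rank $O(\lambda^d)$. Hence

$$E\|\Pi_\lambda\bar\eta\|^2=O(\lambda^d/n),\qquad E\langle\Pi_\lambda\bar\eta,\bar\epsilon\rangle^2=O(\lambda^d/n^2).$$

Also $\|\bar f_l-f_l\|=O(n^{-1/d})=o(n^{-1/4})$ for $l=1,2$, so $\|P\bar f_l\|\to0$. By the law of large numbers, $\|P\bar U\|^2\to|\Omega|\theta^2$ in probability.

In the numerator, $\langle P\bar f_2,\bar\epsilon\rangle$ and $\langle\bar\eta,P\bar f_1\rangle$ have mean zero and variance $o(1/n)$. Furthermore,

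$$\langle P\bar\eta,\bar\epsilon\rangle=\frac{|\Omega|}n\sum_i\eta_i\epsilon_i+o_p(n^{-1/2}).$$

Finally, polarization of (5.8) and the bound on $\|\bar f_l-f_l\|$ give

$$\langle P\bar f_2,P\bar f_1\rangle=\frac2{3\pi\lambda^3}\int_{\partial\Omega}\partial_\nu f_1\,\partial_\nu f_2\,dS+o(\lambda^{-3}+n^{-1/2}).$$

Dividing by $\|P\bar U\|^2$ completes the proof. ∎
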